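# A Short Proof of Exact Completion for Time Varying ARMA Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract—** Wiesel, Bibi and Globerson showed that, under a range condition, instrumental variables recover a time varying autoregressive moving average (ARMA) covariance from its main band. Their proof is an induction over leading submatrices. We replace the induction by one observation: the instrumental variable equations make the filtered covariance vanish below a band, and symmetry makes it vanish above the band too. The same observation gives a short proof of their estimation bounds, with smaller constants. Two small examples show that a support convention and a rank condition, both used implicitly in the original proofs, cannot be dropped.

**Index Terms—** Autoregressive moving average, band matrices, covariance estimation, instrumental variables, matrix completion.

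## I. INTRODUCTION

The covariance of an ordered random vector is often determined by a few of its diagonals. This is immediate for moving average (MA) models, whose covariance is banded, and classical for autoregressive (AR) models, whose inverse covariance is banded. In both cases, a well conditioned covariance of dimension $d$ can be estimated consistently from $n$ samples when $(\log d)/n\to0$ [1].

Wiesel, Bibi and Globerson [2], following the preliminary version [3], extended these facts to time varying ARMA models. Their main result [2, Theorem 1] states that a procedure based on instrumental variables (IVs) completes the covariance exactly, and their estimation theory rests on it. The only earlier proof we know is the one in [2]. After deriving a linear recurrence, it proceeds by induction, using partitioned inverses and separate computations for the diagonal and off-diagonal entries [2, (33)–(48)].

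Our starting point is the stationary theory. There, the AR filter turns an ARMA covariance into a band matrix, which is the basis of Ansley's likelihood algorithm [4]. Conversely, a difference equation for the autocovariances characterizes ARMA processes, which is the basis of the corner method [5]. We use a matrix form of this converse. It relies on a standard property of triangular matrices, a version of which appears in [6, Lemma 1].

The first contribution is a direct proof of the completion theorem. We keep the projection step [2, (31)–(32)], which we reprove, and replace everything after it by a symmetry argument and a count of indices. The second contribution is an exact identity for the estimation error. It yields [2, Theorems 3 and 4] without any perturbation theorem for pseudoinverses.

Section II defines the model, Section III proves the completion theorem, and Section IV treats estimation. Section V gives the two examples and Section VI concludes. Appendix A contains two standard inequalities, needed only in Section IV.

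Our notation follows [2]. The submatrix of $\mathbf Z$ with rows $a$ and columns $b$ is $\mathbf Z_{a,b}$, and $\mathbf Z^\dagger$ is the pseudoinverse. We write $\mathbf Y\in\mathcal R(\mathbf Z)$ if every column of $\mathbf Y$ is in the range of $\mathbf Z$. The operator norm is $\|\cdot\|_2$, and the largest absolute entry is $\|\cdot\|_{\max}$. The operator $\mathcal B_b$ sets the entries with $|i-j|>b$ to zero, and $\mathbf Z$ is $b$-banded if $\mathcal B_b(\mathbf Z)=\mathbf Z$. For orders $p,q\ge0$ and a bandwidth $r\ge p+q$, let

$$\bar q_i=\{j\ge1: j<i-q\},\qquad iv_i=\{j\in\bar q_i: j\ge i-r\}.$$

Matrix products over empty index sets are zero.

## II. MODELS

An ARMA$(p,q)$ vector satisfies $\mathbf x=\mathbf A\mathbf x+\mathbf B\mathbf w$. Here $\mathbf w$ has zero mean and identity covariance, $\mathbf A$ is strictly lower triangular and $p$-banded, and $\mathbf B$ is lower triangular and $q$-banded. Its covariance is

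$$\boldsymbol\Sigma=\mathbf U^{-1}\boldsymbol\Omega\mathbf U^{-T},\qquad \mathbf U=\mathbf I-\mathbf A,\qquad \boldsymbol\Omega=\mathbf B\mathbf B^T, \tag{1}$$

and $\boldsymbol\Omega$ is $q$-banded.

The variable $\mathbf x_i$ is regressed on a window $p_i$ of its immediate predecessors. The *full* window has $\min\{p,i-1\}$ elements. The *short* window, defined in the notation section of [2], has $\min\{p,|iv_i|\}$ elements. The two coincide for $i>p+q$. The analysis in [2] starts from the row form of the model [2, (23)], that is, from the convention

$$\mathbf A_{i,j}=0\quad\text{for } j\notin p_i. \tag{2}$$

With full windows, (2) holds for every ARMA$(p,q)$ model. With short windows, it restricts the first few rows. Theorem 1 holds for either choice, and Theorem 2 settles the remaining case of short windows without (2).

## III. COVARIANCE COMPLETION

The completion procedure of [2] is as follows.

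**Procedure $\mathcal{AC}$**

**Input:** $\mathcal B_r(\boldsymbol\Sigma)$, $p$, $q$. **Output:** $\bar{\boldsymbol\Sigma}$.

1. For each $i$, let $\mathbf M_i=\boldsymbol\Sigma_{p_i,iv_i}$ and $\bar{\mathbf A}_{i,p_i}=\boldsymbol\Sigma_{i,iv_i}\mathbf M_i^\dagger$. All other entries of $\bar{\mathbf A}$ are zero.
2. Let $\bar{\mathbf U}=\mathbf I-\bar{\mathbf A}$ and $\bar{\boldsymbol\Omega}=\mathcal B_q(\bar{\mathbf U}\mathcal B_r(\boldsymbol\Sigma)\bar{\mathbf U}^T)$.
3. Return $\bar{\boldsymbol\Sigma}=\bar{\mathbf U}^{-1}\bar{\boldsymbol\Omega}\bar{\mathbf U}^{-T}$.

**Theorem 1 ([2, Theorem 1]):** Let $\boldsymbol\Sigma$ follow the ARMA$(p,q)$ model (1)–(2), let $r\ge p+q$, and suppose that

$$\boldsymbol\Sigma_{p_i,\bar q_i}\in\mathcal R(\mathbf M_i),\qquad i=1,\dots,d. \tag{3}$$

Then $\bar{\boldsymbol\Sigma}=\boldsymbol\Sigma$. Condition (3) is automatic when $r=d-1$.

*Proof:* Call $\mathbf Z$ *$q$-Hessenberg* if it vanishes below the $q$-band, that is, $\mathbf Z_{i,\bar q_i}=\mathbf 0$ for all $i$. Right multiplication by an upper triangular $\mathbf T$ preserves this property, since $[\mathbf Z\mathbf T]_{i,j}=\sum_{k\le j}\mathbf Z_{i,k}\mathbf T_{k,j}$.

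In particular, $\mathbf U\boldsymbol\Sigma=\boldsymbol\Omega\mathbf U^{-T}$ is $q$-Hessenberg, which means that

$$\boldsymbol\Sigma_{i,\bar q_i}=\mathbf A_{i,p_i}\boldsymbol\Sigma_{p_i,\bar q_i}. \tag{4}$$

As $iv_i\subseteq\bar q_i$, this gives $\bar{\mathbf A}_{i,p_i}=\mathbf A_{i,p_i}\mathbf M_i\mathbf M_i^\dagger$. By (3), the projection $\mathbf M_i\mathbf M_i^\dagger$ fixes $\boldsymbol\Sigma_{p_i,\bar q_i}$. Hence (4) also holds with $\bar{\mathbf A}$ in place of $\mathbf A$, and $\bar{\mathbf U}\boldsymbol\Sigma$ is $q$-Hessenberg.

It follows that $\bar{\mathbf U}\boldsymbol\Sigma\bar{\mathbf U}^T$ is $q$-Hessenberg. *Being symmetric, it is $q$-banded.* For $|i-j|\le q$, its $(i,j)$ entry involves only those $\boldsymbol\Sigma_{k,l}$ with $i-p\le k\le i$ and $j-p\le l\le j$, and these satisfy $|k-l|\le p+q\le r$. Therefore

$$\bar{\boldsymbol\Omega}=\mathcal B_q(\bar{\mathbf U}\boldsymbol\Sigma\bar{\mathbf U}^T)=\bar{\mathbf U}\boldsymbol\Sigma\bar{\mathbf U}^T, \tag{5}$$

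which is the claim $\bar{\boldsymbol\Sigma}=\boldsymbol\Sigma$. Finally, $r=d-1$ gives $iv_i=\bar q_i$, and so (3). ∎

The proof assumes nothing about the ranks of $\boldsymbol\Sigma$ or $\mathbf M_i$, and it allows $\bar{\mathbf A}\ne\mathbf A$. It also shows exactly what is needed in place of (2).

**Theorem 2:** Use short windows, and let $\boldsymbol\Sigma$ satisfy (1) and (3). Then $\bar{\boldsymbol\Sigma}=\boldsymbol\Sigma$ if and only if each of the systems

$$\mathbf a_i^T\mathbf M_i=\boldsymbol\Sigma_{i,iv_i},\qquad q+2\le i\le\min\{p+q,d\}, \tag{6}$$

has a solution $\mathbf a_i$.

*Proof:* The last paragraph of the preceding proof shows that $\mathcal{AC}$ is exact if $\bar{\mathbf U}\boldsymbol\Sigma$ is $q$-Hessenberg. The converse holds because exactness gives $\bar{\mathbf U}\boldsymbol\Sigma=\bar{\boldsymbol\Omega}\bar{\mathbf U}^{-T}$.

For $i>p+q$ the window is full, so row $i$ of $\bar{\mathbf U}\boldsymbol\Sigma$ vanishes on $\bar q_i$ as before. For $i\le q+1$ the set $\bar q_i$ is empty. In the remaining rows $\bar q_i=iv_i$, and the requirement is that $\boldsymbol\Sigma_{i,iv_i}\mathbf M_i^\dagger$ solve (6). It does so precisely when (6) is solvable. ∎

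## IV. COVARIANCE ESTIMATION

In this section we use short windows, as in [2]. The estimator $\hat{\boldsymbol\Sigma}$ is the output of $\mathcal{AC}$ on $\mathcal B_r(\mathbf S)$, where $\mathbf S$ approximates $\boldsymbol\Sigma$. Hats mark quantities computed from $\mathbf S$, and bars mark those computed from $\boldsymbol\Sigma$. We consider covariances of the form (1) such that

$$\begin{gathered}\max\{\|\boldsymbol\Sigma\|_2,\|\bar{\mathbf U}\|_2,\|\bar{\mathbf U}^{-1}\|_2\}\le\sigma,\\ \mathbf M_i\text{ has full row rank and }\|\mathbf M_i^\dagger\|_2\le\zeta\text{ whenever }p_i\ne\emptyset.\end{gathered} \tag{7}$$

These norm bounds are a subset of those in [2, (54)]. Full rank is not listed there, but it is a hypothesis of [2, Lemma 2], which the original proof applies to these blocks. Section V-B shows that the results fail without it.

Full row rank implies (3). It also makes the systems (6) solvable, since their matrices are square. By Theorem 2, (7) therefore implies that $\bar{\mathbf U}\boldsymbol\Sigma$ is $q$-Hessenberg and that (5) holds. Note also that $\sigma\ge1$, as $\bar{\mathbf U}$ has a unit diagonal. Define

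$$K=2\sigma\zeta pr,\qquad C=\sigma^4\left[9(2q+1)(2r+1)+20(q+1)K\right].$$

**Theorem 3:** Let $\boldsymbol\Sigma$ satisfy (1) and (7). If $\|\mathbf S-\boldsymbol\Sigma\|_{\max}\le\epsilon$ and $2\sigma K\epsilon\le1$, then $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_2\le C\epsilon$.

*Proof:* Let $\mathbf E=\mathcal B_r(\mathbf S-\boldsymbol\Sigma)$ and $\boldsymbol\Delta=\hat{\mathbf U}-\bar{\mathbf U}$. We first bound $\boldsymbol\Delta$.

Consider a row with $p_i\ne\emptyset$, so that $p\ge1$. We have $\|\hat{\mathbf M}_i-\mathbf M_i\|_2\le r\epsilon\le1/(4\zeta)$, so the smallest singular value of $\hat{\mathbf M}_i$ is at least $3/(4\zeta)$. In particular $\hat{\mathbf M}_i\hat{\mathbf M}_i^\dagger=\mathbf I$. Since $[\bar{\mathbf U}\boldsymbol\Sigma]_{i,iv_i}=\mathbf 0$,

$$-\boldsymbol\Delta_{i,p_i}=(\mathbf S_{i,iv_i}-\bar{\mathbf A}_{i,p_i}\hat{\mathbf M}_i)\hat{\mathbf M}_i^\dagger=[\bar{\mathbf U}\mathbf E]_{i,iv_i}\hat{\mathbf M}_i^\dagger.$$

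The block of $\mathbf E$ involved has at most $2p$ rows and $r$ columns. Thus

$$\|\boldsymbol\Delta_{i,p_i}\|_2\le\sigma\cdot\sqrt{2pr}\,\epsilon\cdot\tfrac43\zeta\le2\sigma\zeta\sqrt{pr}\,\epsilon.$$

Each index belongs to at most $p$ windows, so the Cauchy–Schwarz inequality gives

$$\|\boldsymbol\Delta\|_2\le\sqrt p\,\max_i\|\boldsymbol\Delta_{i,p_i}\|_2\le K\epsilon\le\frac1{2\sigma}.$$

Consequently, $\|\hat{\mathbf U}\|_2\le3\sigma/2$ and $\|\hat{\mathbf U}^{-1}\|_2\le2\sigma$.

By (5), we can write $\hat{\mathbf U}\boldsymbol\Sigma\hat{\mathbf U}^T=\bar{\boldsymbol\Omega}+\mathbf D$, where

$$\mathbf D=\boldsymbol\Delta\boldsymbol\Sigma\hat{\mathbf U}^T+\bar{\mathbf U}\boldsymbol\Sigma\boldsymbol\Delta^T,\qquad \|\mathbf D\|_2\le\tfrac52\sigma^2K\epsilon.$$

The index count preceding (5) applies to $\hat{\mathbf U}$ as well, so $\hat{\boldsymbol\Omega}=\mathcal B_q(\hat{\mathbf U}(\mathbf E+\boldsymbol\Sigma)\hat{\mathbf U}^T)$. When we subtract $\hat{\mathbf U}\boldsymbol\Sigma\hat{\mathbf U}^T$, the banded matrix $\bar{\boldsymbol\Omega}$ cancels and leaves the identity

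$$\hat{\mathbf U}(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\hat{\mathbf U}^T=\mathcal B_q(\hat{\mathbf U}\mathbf E\hat{\mathbf U}^T)+\mathcal B_q(\mathbf D)-\mathbf D. \tag{8}$$

Applying Lemma 1 to $\mathbf E$ and to the two banded terms in (8), we obtain

$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_2\le4\sigma^2\left[\tfrac94\sigma^2(2q+1)(2r+1)+\tfrac52\sigma^2(2q+2)K\right]\epsilon=C\epsilon.\qquad∎$$

**Theorem 4:** Let $\boldsymbol\Sigma$ satisfy (1) and (7) with $d\ge2$. Let $\mathbf S=\frac1n\sum_{k=1}^n\mathbf x[k]\mathbf x[k]^T$, where the $\mathbf x[k]$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors. If $m>0$ and $n\ge16m^2\max\{1,2\sigma^2K\}^2\log d$, then

$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_2\le4\sigma Cm\sqrt{\frac{\log d}{n}}$$

with probability at least $1-2d^{2-2m^2}$.

*Proof:* Apply Lemma 2 with $t=4m\sqrt{(\log d)/n}$, and then Theorem 3 with $\epsilon=\sigma t$. ∎

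These bounds are at least as strong as the original ones. The class in [2] bounds both $\|\mathbf M_i\|_2$ and $\|\mathbf M_i^\dagger\|_2$ by $\zeta$, so $\zeta\ge1$. (If all windows are empty, then $\boldsymbol\Delta=\mathbf 0$ and we may take $K=0$.) The definitions [2, (58), (65), (69), (71)] then give

$$C_U\ge2pr\sigma\zeta^2\ge K,\qquad C_T\ge49\sigma^4(2q+1)(2r+1)^2\max\{C_U,2r+1\}\ge C.$$

Hence the hypothesis $2\sigma C_U\epsilon\le1$ of [2, Theorem 3] implies ours, and our conclusion implies its bound $C_T\epsilon$. Likewise, Theorem 4 gives [2, Theorem 4] with $C_1=3$, $C_2=1/(8\sigma^2)$ and $\delta=\sigma$, reading $\alpha$ in [2, (76)] as the $2\sigma$ of [2, (56)].

## V. EXAMPLES

### A. The Support Convention

Let $d=4$, $p=2$, $q=1$ and $r=3$. Take $\mathbf x_3=\mathbf x_1+\mathbf w_3$, and $\mathbf x_i=\mathbf w_i$ for $i\ne3$. This is an ARMA$(2,1)$ model, and (3) holds because $r=d-1$.

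With short windows, $p_3=\{2\}$ and $iv_3=\{1\}$. The system (6) reads $a\cdot0=1$, so $\mathcal{AC}$ is not exact by Theorem 2. Thus [2, Theorem 1] would be false if read with short windows and without (2). With full windows, Theorem 1 applies and this covariance is recovered.

### B. The Rank Condition

Let $d=4$, $p=q=1$, $r=2$ and $\boldsymbol\Sigma=\mathbf I$. Then $\mathbf M_3=\mathbf M_4=0$, and all the conditions listed in [2, (54)] hold with $\sigma=\zeta=1$.

The first two rows of $\hat{\mathbf A}$ vanish, so $\hat{\boldsymbol\Sigma}_{2,1}=\mathbf S_{2,1}$. Moreover, $\hat{\mathbf U}\hat{\boldsymbol\Sigma}=\hat{\boldsymbol\Omega}\hat{\mathbf U}^{-T}$ is 1-Hessenberg. Whenever $\mathbf S_{2,1}\mathbf S_{3,2}\ne0$, it follows that

$$\hat{\boldsymbol\Sigma}_{4,1}=\hat{\mathbf A}_{4,3}\hat{\mathbf A}_{3,2}\mathbf S_{2,1}=\frac{\mathbf S_{4,2}\mathbf S_{3,1}}{\mathbf S_{3,2}}.$$

Give $\mathbf S$ a unit diagonal, set $\mathbf S_{3,2}=\mathbf S_{2,3}=\epsilon^2$, and set its other entries to $\epsilon$. Then $\hat{\boldsymbol\Sigma}_{4,1}=1$ for arbitrarily small $\epsilon>0$, so no bound as in Theorem 3 can hold.

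For Gaussian samples, the central limit theorem shows that $\sqrt n\,\hat{\boldsymbol\Sigma}_{4,1}$ converges in distribution to $g_1g_2/g_3$, with independent standard normal $g_k$. For some $c>0$ and all $t\ge1$,

$$\Pr(|g_1g_2/g_3|>t)\ge\Pr(|g_1g_2|>1)\Pr(|g_3|<1/t)\ge c/t.$$

This rules out the Gaussian tail in $m$ asserted by Theorem 4.

## VI. DISCUSSION

Exact completion does not require the AR coefficients to be identified. Any coefficients that satisfy (4) clear the filtered covariance below its band, and symmetry then clears it above. The range condition serves only to extend the IV equations from $iv_i$ to $\bar q_i$.

Section III uses no positivity, and it carries over to complex covariances with conjugate transposes. On the estimation side, Section V-B shows that the rank condition cannot be removed by a sharper analysis of the same estimator. Bounds of this form for rank deficient models would require a change to the procedure itself.

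## APPENDIX A
## TECHNICAL LEMMAS

Both lemmas are standard, and bounds of these two kinds underlie the analysis of banding in [1].

**Lemma 1:** For any square matrix $\mathbf Z$, $\|\mathcal B_b(\mathbf Z)\|_2\le(2b+1)\|\mathbf Z\|_{\max}\le(2b+1)\|\mathbf Z\|_2$.

*Proof:* Split $\mathcal B_b(\mathbf Z)$ into at most $2b+1$ matrices, each supported on one diagonal. The operator norm of each is its largest absolute entry. ∎

**Lemma 2:** Let $\mathbf S$ be the sample covariance in Theorem 4, with $\|\boldsymbol\Sigma\|_2\le\sigma$. For $0<t\le1$,

$$\Pr(\|\mathbf S-\boldsymbol\Sigma\|_{\max}>\sigma t)\le2d^2e^{-nt^2/8}.$$

*Proof:* If $Y\sim\chi^2_n$ and $u>0$, then $\Pr(|Y-n|\ge2\sqrt{nu}+2u)\le2e^{-u}$ [7, Lemma 1]. Taking $u=nt^2/8$ gives $\Pr(|Y/n-1|>t)\le2e^{-nt^2/8}$.

For a fixed $\mathbf v$, the variable $\mathbf v^T\mathbf S\mathbf v$ is distributed as $(\mathbf v^T\boldsymbol\Sigma\mathbf v)Y/n$. Consider the $d^2$ vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$ with $i<j$, where $\mathbf e_i$ are the standard basis vectors. Outside an event of probability at most $2d^2e^{-nt^2/8}$, all of them satisfy $|\mathbf v^T(\mathbf S-\boldsymbol\Sigma)\mathbf v|\le t\,\mathbf v^T\boldsymbol\Sigma\mathbf v$. Polarization then yields

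$$|\mathbf S_{i,j}-\boldsymbol\Sigma_{i,j}|\le t(\boldsymbol\Sigma_{i,i}+\boldsymbol\Sigma_{j,j})/2\le\sigma t.\qquad∎$$

## REFERENCES

[1] P. J. Bickel and E. Levina, "Regularized estimation of large covariance matrices," *Ann. Statist.*, vol. 36, no. 1, pp. 199–227, 2008.

[2] A. Wiesel, O. Bibi, and A. Globerson, "Time varying autoregressive moving average models for covariance estimation," *IEEE Trans. Signal Process.*, vol. 61, no. 11, pp. 2791–2801, 2013.

[3] A. Wiesel and A. Globerson, "Covariance estimation in time varying ARMA processes," in *Proc. IEEE SAM*, 2012.

[4] C. F. Ansley, "An algorithm for the exact likelihood of a mixed autoregressive-moving average process," *Biometrika*, vol. 66, no. 1, pp. 59–65, 1979.

[5] J.-M. Beguin, C. Gouriéroux, and A. Monfort, "Identification of a mixed autoregressive-moving average process: The corner method," in *Time Series*, O. D. Anderson, Ed. Amsterdam: North-Holland, 1980.

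[6] C. Pernet, "Computing with quasiseparable matrices," in *Proc. ISSAC*, 2016, arXiv:1602.01246.

[7] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.
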